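# An Optimal Oversampling-Dependency Analysis of Wide-Gap PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $p>k$ columns, the noisy power method captures the top-$k$ eigenspace of a $d\times d$ matrix at a rate governed by the *wide* gap $\sigma_k-\sigma_{q+1}$, where $k<q\le p$. This guarantee says that the output nearly contains the target, but it lets the noise dictate the rest of the output. We ask how stably any algorithm can choose such a subspace, and how the answer depends on $p$. For all $k<q<p\le d/20$, we show that the best mean-square Lipschitz constant in spectral norm is
$$\Theta\left(\sqrt{\frac{p}{p-q}}\cdot\frac1{\sigma_k-\sigma_{q+1}}\right).$$
For $p=q$ it is infinite. Thus constant-factor oversampling is necessary and sufficient for the wide gap to replace the consecutive gap in the Davis–Kahan theorem, even when $q=k+1$. The lower bound extends to approximate outputs and to high-probability guarantees. The upper bound gives an $O(dp^2)$ post-processing step that makes the noisy power method reproducible.

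## 1 Introduction

Principal component analysis (PCA) summarizes a positive semi-definite matrix $A\in\mathbb R^{d\times d}$, with eigenvalues $\sigma_1\ge\dots\ge\sigma_d$, by its top-$k$ eigenspace $U_k$. Products with $A$ are often inexact because of privacy, sampling or limited precision. A standard tool in that situation is the *noisy power method* of Hardt and Price [14]. It keeps an orthonormal block $X_\ell$ with $p\ge k$ columns and repeats two steps:

1. Observe $Y_\ell=AX_{\ell-1}+E_\ell$, where $E_\ell$ is noise.
2. Let $X_\ell$ be an orthonormal basis for the range of $Y_\ell$.

For $p=k$, convergence and noise tolerance depend on the consecutive gap $\sigma_k-\sigma_{k+1}$, which is often tiny. Balcan, Du, Wang and Yu [4], extending a noiseless result of Gu [12], replaced it by the wide gap $\sigma_k-\sigma_{q+1}$ for any $k\le q\le p$. Their conclusion is approximate containment: $\|(I-X_\ell X_\ell^\top)U_k\|_2\le\epsilon$ for the final iterate.

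The consecutive gap has a second role. By the Davis–Kahan theorem [8] it controls the conditioning of PCA, so that nearby inputs produce nearby outputs. Containment has no such consequence. For example, if $\operatorname{rank}A<p$, then arbitrarily small noise determines the spare directions of $X_\ell$. These directions cannot simply be discarded, because locating $U_k$ inside the output brings back the consecutive gap. This leads to our question:

> How stably can any algorithm choose a $p$-dimensional subspace containing $U_k$? How many columns are needed before the wide gap alone controls the conditioning?

### 1.1 Our contributions

**Optimal oversampling dependency.** We determine the condition number of this problem up to absolute constants. It is $\sqrt{p/(p-q)}$ divided by the wide gap. One spare column makes it finite, and $\Omega(q)$ spare columns are needed to remove its dependence on the rank. Algorithms may be randomized, and we compare two runs that share a seed, as in work on replicable and Lipschitz algorithms [15, 16].

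Earlier work measures other quantities. Analyses of subspace iteration [1, 4, 12, 13, 14] bound containment or approximation error, and Drineas and Ipsen [10] show that approximation error is insensitive to perturbations without any gap. Closest to our question, Arrieta Zuccalli and Massey [3] bound the sensitivity of the *class* of admissible subspaces for clustered eigenvalues. We must choose one subspace. Woodruff and Zhou [19] bound the movement of a low-rank approximation along a stream, where the algorithm may consult its previous output.

**Lower bounds for every algorithm.** The bound $\Omega(\sqrt{p/(p-q+1)})$ holds even if containment is required only up to error $1/2$ and with probability $1/2$. It also holds if mean-square stability is replaced by stability with probability $1-\frac14q^{-3/2}$.

**Application.** After one more noisy product, our construction turns an accurate run of the noisy power method into an approximation of a subspace that depends on neither the noise nor the starting block. This step respects the privacy and memory constraints considered in [4].

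**Proof techniques.** For the upper bound, we replace $A$ by a smoothed spectral projector and round it to a true projector with a Gaussian block. The rounding is scaled by an *effective oversampling* parameter, which counts the spare columns together with the unfilled part of the top $q$ directions. This scaling avoids logarithmic losses. It was suggested by formulas for expected random projections [9].

For the lower bound, we show that the outputs of a stable algorithm can be oriented consistently. Rotating any one of $q$ eigenvectors by $\pi$ reverses the orientation of the target, so the $p-q$ spare directions must reverse theirs. Doing this for all $q$ eigenvectors forces them to move quickly.

The argument draws on three known ideas. Topology can obstruct the continuous choice of a spectral subspace, as in the spectral sections of Melrose and Piazza [17]. Finite-energy line fields on simply connected domains are orientable [5, 6]. Our Fourier estimate on the torus is of the kind used for metric cotype and foam problems [11, 18].

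### 1.2 Setup

Fix integers $1\le k<q\le p$ and put $r=p-q+1$. The symbols $\lesssim$ and $\asymp$ hide absolute constants. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\xi$ with $\xi\in\{2,F\}$ for the spectral or Frobenius norm, and $\mathbb E_mZ=(\mathbb EZ^m)^{1/m}$. All projectors are orthogonal.

Let $\Delta(A)=\sigma_k-\sigma_{q+1}$, and let $\mathcal A$ be the set of positive semi-definite matrices with $\Delta(A)>0$. The matrix $U_k$ is an orthonormal basis for the span of all eigenvectors with eigenvalue at least $\sigma_k$, including ties.

A **selector** is a measurable map from a matrix $A\in\mathcal A$ and a random seed to a rank-$p$ projector $P(A)$. It is

- **exact** if, for each $A$, $P(A)U_k=U_k$ almost surely;
- **accurate** if, for each $A$, $\|(I-P(A))U_k\|_2\le1/2$ with probability at least $1/2$;
- **$\Lambda$-stable** if $\mathbb E_2\|P(A)-P(B)\|_2\le\Lambda\|A-B\|_2/\Delta(A)$ for all $A,B\in\mathcal A$.

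For exact stable selectors, including ties costs nothing: break a tie in any chosen way by a small perturbation and pass to the limit.

An **orientation** of a rank-$p$ projector $P$ is a unit $p$-vector $\omega=x_1\wedge\dots\wedge x_p$, where $X=(x_1,\dots,x_p)$ is an orthonormal basis of its range. We have $\langle\omega,\omega'\rangle=\det(X^\top X')$, which up to sign is the product of the cosines of the principal angles. The sine of the largest angle is $\|P-P'\|_2$. Along a smooth path $P=YY^\dagger$, with $Y$ of full column rank,
$$\dot P=W+W^\top,\qquad W=(I-P)\dot YY^\dagger,\qquad|\dot\omega|=\|\dot PP\|_F.\tag{1}$$

We use two standard Gaussian estimates, whose sources are given in Appendix A. Let $\Gamma$ be an $a\times b$ standard Gaussian matrix, let $M,N$ be fixed, and let $m\ge2$. Then
$$\begin{aligned}\mathbb E_m\|M\Gamma N\|_2&\lesssim\|M\|_F\|N\|_2+\|M\|_2\|N\|_F+\sqrt m\|M\|_2\|N\|_2,\\ \mathbb E_m\|M\Gamma N\|_F&\lesssim\|M\|_F\|N\|_F+\sqrt m\|M\|_2\|N\|_2.\end{aligned}\tag{2}$$
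If $a\le b$, $t=b-a+1$ and $2\le m\le0.9t$, then
$$\mathbb E_m\|\Gamma^\dagger\|_2\lesssim\sqrt b/t,\qquad\mathbb E_m\|\Gamma^\dagger M\|_F\lesssim\|M\|_F/\sqrt t.\tag{3}$$

## 2 An optimal stability bound for wide-gap PCA

Let $\psi$ be the smoothed step function equal to $0$ for $x\le0$, to $2x^2$ on $[0,\frac12]$, to $1-2(1-x)^2$ on $[\frac12,1]$, and to $1$ for $x\ge1$.

> **Algorithm 1: Stable selection, for $p\ge q+2$**
>
> **Input:** $A\in\mathcal A$. **Seed:** a standard Gaussian matrix $G\in\mathbb R^{d\times p}$.
>
> 1. Form $S=S(A)=\psi\big((A-\sigma_{q+1}I)/\Delta(A)\big)$, with eigenvalues $s_1\ge s_2\ge\cdots$.
> 2. Compute the effective oversampling $\nu=p-q+\sum_{i\le q}(1-s_i)^2$.
> 3. Output the projector $\mathcal P(S)$ onto
> $$\big\{x+Gz/\sqrt d\ :\ x\in\mathbb R^d,\ z\in\mathbb R^p,\ \sqrt\nu\,(I-S)x=SGz\big\}.$$

Our point of comparison is the classical bound for $k=q=p$.

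**Theorem 2.1 (Davis–Kahan [8]).** *If $\sigma_k(A)>\sigma_{k+1}(A)$, then the top-$k$ spectral projectors of $A$ and $B$ differ in spectral norm by at most $2\|A-B\|_2/(\sigma_k(A)-\sigma_{k+1}(A))$.*

Our main theorem identifies what replaces the constant $2$ once the gap is widened.

**Theorem 2.2 (Optimal oversampling dependency).** *Let $k<q\le p\le d/20$. Let $\Lambda^\star$ be the infimum of all $\Lambda$ for which an exact $\Lambda$-stable selector exists. Then $\Lambda^\star=\infty$ if $p=q$, and*
$$\Lambda^\star\asymp\sqrt{\frac p{p-q}}\qquad\text{if }p>q.$$
*Moreover, if $p\ge q+2$, then for all $A,B\in\mathcal A$ and $\tau\ge1$, Algorithm 1 satisfies*
$$\|P(A)-P(B)\|_2\lesssim\tau\sqrt{\frac p{p-q}}\cdot\frac{\|A-B\|_2}{\Delta(A)}$$
*with probability at least $1-\tau^{-3(p-q+1)/4}$.*

**Discussion.** The bound involves neither $d$ nor $\sigma_1/\Delta(A)$. Its dependence on $p$ shows that widening the gap by even one index is costly. For $q=k$, no oversampling is needed for a constant $\Lambda$. For $q=k+1$, one needs $p\ge(1+\Omega(1))k$. In particular, the common practice of adding five or ten columns leaves a factor of order $\sqrt k$.

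This cost is specific to the spectral norm. Suppose $A$ and $B$ both satisfy $\sigma_{q+1}\le a$ and $\sigma_k\ge a+w$ for known $a$ and $w>0$. Rounding $S=\psi((A-aI)/w)$ then gives $\mathbb E_2\|P(A)-P(B)\|_F\lesssim\|A-B\|_F/w$ already at $p=q+2$, by Proposition 2.4 below.

**Example: power-law decaying spectrum.** Let $\sigma_i=i^{-\alpha}$ for a fixed $\alpha>1$. Theorem 2.1 gives sensitivity of order $k^{\alpha+1}$, and returning the top $p$ eigenvectors makes it worse. Take instead $q=k+s$ and $p=k+2s$, with $1\le s\le k$. The wide gap has order $sk^{-\alpha-1}$, so Theorem 2.2 gives sensitivity $O(k^{\alpha+1}\sqrt{k/s^3})$. This improves on Theorem 2.1 once $s\gg k^{1/3}$, and by a factor of order $k$ when $s=k$.

### 2.1 Proof of the upper bounds in Theorem 2.2

Let $\mathcal S_q$ be the set of symmetric matrices $0\preceq S\preceq I$ of rank at most $q$. Steps 2 and 3 of Algorithm 1 define $\mathcal P(S)$ for any $S\in\mathcal S_q$. We analyze the smoothing and the rounding separately.

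**Lemma 2.3.** *For symmetric $A,B$, we have $\|\psi(A)-\psi(B)\|_\xi\le2\|A-B\|_\xi$. For $A,B\in\mathcal A$, we have $\|S(A)-S(B)\|_2\le8\|A-B\|_2/\Delta(A)$.*

**Proposition 2.4.** *Let $q+2\le p\le d/10$ and $m=3r/4$. For each $S\in\mathcal S_q$, almost surely $\mathcal P(S)$ has rank $p$ and its range contains $\ker(I-S)$. There are orientations $\omega(S)$ of $\mathcal P(S)$ such that, for all $S,S'\in\mathcal S_q$,*
$$\mathbb E_m\|\mathcal P(S)-\mathcal P(S')\|_2\lesssim\sqrt{p/(p-q)}\,\|S-S'\|_2,\tag{4}$$
$$\mathbb E_m\|\mathcal P(S)-\mathcal P(S')\|_F+\mathbb E_m|\omega(S)-\omega(S')|\lesssim\|S-S'\|_F.\tag{5}$$

**Proposition 2.5.** *For $p=q+1\le d/20$, there is a random map $\mathcal P$ on $\mathcal S_q$ that has the same rank and containment properties and satisfies (4) with $m=2$.*

Proposition 2.4 rests on two estimates. Fix $S\in\mathcal S_q$ with $\|S\|_2<1$. Let $V\in\mathbb R^{d\times q}$ hold its top $q$ eigenvectors and $V_\perp$ the others. Put $G_1=V^\top G$, $G_2=V_\perp^\top G$, $C=I-S$, and
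$$K=\nu^{-1/2}C^{-1}SG,\qquad L=(I+KK^\top)^{-1/2}C^{-1},\qquad R=(I+K^\top K)^{-1/2}.$$
The matrices $K,L,R$ depend on the seed only through $G_1$.

**Lemma 2.6.** *For $p\ge q+2$ and any fixed $M$, we have $\mathbb E_{0.9r}\|L\|_2\lesssim\sqrt{p/\nu}$ and $\mathbb E_{0.9r}\|LM\|_F\lesssim\|M\|_F$.*

**Lemma 2.7.** *For $p\ge q+2$, we have $\mathbb E_{36r}\|R\|_F\lesssim\sqrt\nu$ and $\mathbb E_{36r}\|G_1R\|_2\lesssim\sqrt\nu$.*

The three lemmas are proved in Appendix A, and Proposition 2.5 in Appendix B.

**Proof of Proposition 2.4.** *Step 1: rank and containment.* The output space is $J\mathcal V$, where
$$J=[\,I,\ G/\sqrt d\,],\qquad\mathcal V=\ker[\,\sqrt\nu(I-S),\ -SG\,].$$
A left null vector of the last matrix lies in $\ker(I-S)\cap\ker G^\top$, which is almost surely zero. Hence $\dim\mathcal V=p$.

If $(x,z)\in\mathcal V$, then $x\in\operatorname{range}S$. So $y=J(x,z)$ satisfies $V_\perp^\top y=G_2z/\sqrt d$. With $\gamma=\|G\|_2/\sqrt d$, this gives $|z|\le\sqrt d\|G_2^\dagger\|_2|y|$ and $|x|\le|y|+\gamma|z|$. Thus $J$ is injective on $\mathcal V$, and
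$$\|J\|_2\,\|(J|_{\mathcal V})^{-1}\|_2\le\kappa:=(1+\gamma)^2\big(1+\sqrt d\|G_2^\dagger\|_2\big).\tag{6}$$
Taking $z=0$ shows that $J\mathcal V\supseteq\ker(I-S)$.

If $\|S\|_2<1$, then $\mathcal V$ is the range of $\binom KI$, and the output space is the range of $Y=K+G/\sqrt d$. We orient it by the columns of $Y$. For general $S$, the rank statements above show that $\mathcal P(aS)\to\mathcal P(S)$ almost surely as $a\uparrow1$. The continuous orientation $\omega(aS)$ then converges too, and we call its limit $\omega(S)$. By Fatou's lemma it suffices to prove (4) and (5) when $\|S\|_2,\|S'\|_2<1$.

*Step 2: a short path.* Let $\Pi$ project onto $\operatorname{range}S$, and let $\Pi^\perp=I-\Pi$. Join $S$ to $S'$ by the two paths
$$(1-t)S+t\,\Pi S'\Pi,\qquad(\Pi+t\Pi^\perp)S'(\Pi+t\Pi^\perp),\qquad0\le t\le1.$$
Both stay in $\mathcal S_q$ with norm below $1$. Since $\Pi^\perp S'=\Pi^\perp(S'-S)$, their speed in $\|\cdot\|_\xi$ is at most $2\|S-S'\|_\xi$.

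All matrices on the paths have range in one subspace of dimension at most $2q$. Therefore $\|\dot S\|_F\le\sqrt{2q}\|\dot S\|_2$. Projecting $Y$ off that subspace shows that almost surely $Y$ has full column rank throughout. By Minkowski's integral inequality and (1), it remains to show that, at each interior point $S$ of either path,
$$\mathbb E_m\|\dot{\mathcal P}\|_2\lesssim\sqrt{p/\nu}\,\|\dot S\|_2,\qquad\mathbb E_m\|\dot{\mathcal P}\|_F\lesssim\|\dot S\|_F.\tag{7}$$

*Step 3: the derivative.* Orthonormal bases of $\mathcal V$ and $\mathcal V^\perp$ are $\binom KIR$ and $\binom{I}{-K^\top}(I+KK^\top)^{-1/2}$. The map $(I-\mathcal P)J$ vanishes on $\mathcal V$, and $Y^\dagger=R\big(J\binom KIR\big)^\dagger$. Hence (1) and (6) give
$$\|\dot{\mathcal P}\|_\xi\le2\kappa\|Z\|_\xi,\qquad Z=(I+KK^\top)^{-1/2}\dot KR.$$
Differentiating $K=\nu^{-1/2}(C^{-1}-I)G$ yields
$$Z=L\dot S\big(KR+\nu^{-1/2}VG_1R\big)+\nu^{-1/2}L\dot SV_\perp G_2R-\frac{\dot\nu}{2\nu}(I+KK^\top)^{-1/2}KR.$$
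Call these terms $Z_1,Z_2,Z_3$, and define $m_0$ by $1/m_0=1/(0.9r)+1/(36r)$. We use that $r\le\frac32\nu$, and that $R$, $KR$ and $(I+KK^\top)^{-1/2}K$ are contractions.

By Hölder's inequality and Lemma 2.7,
$$\mathbb E_{m_0}\|Z_1\|_\xi\lesssim\mathbb E_{0.9r}\|L\dot S\|_\xi.$$
For $Z_2$, condition on $G_1$ and apply (2) to $G_2$. Hölder's inequality and Lemma 2.7 then give
$$\mathbb E_{m_0}\|Z_2\|_\xi\lesssim\nu^{-1/2}\,\mathbb E_{0.9r}\|L\dot S\|_F+\mathbb E_{0.9r}\|L\dot S\|_\xi.$$
For $Z_3$, note that $\nu=p-2\operatorname{tr}S+\operatorname{tr}S^2$, so $\dot\nu=-2\operatorname{tr}(C\dot S)$. The path is positive semi-definite, so $x^\top\dot Sx=0$ for $x\in\ker S$. Only the top $q$ directions contribute to the trace, and Cauchy–Schwarz gives $|\dot\nu|\le2\sqrt\nu\|\dot S\|_F$. Thus
$$\|Z_3\|_\xi\le\nu^{-1/2}\|\dot S\|_F\|R\|_\xi.$$

By Lemmas 2.6 and 2.7 and the inequality $\|\dot S\|_F\le\sqrt{2q}\|\dot S\|_2$, the quantities $\mathbb E_{m_0}\|Z\|_\xi$ obey the bounds in (7). Finally, (2) and (3) with $d\ge10p$ give $\mathbb E_{36r}(1+\gamma)^2\lesssim1$ and $\mathbb E_{6r}(\sqrt d\|G_2^\dagger\|_2)\lesssim1$. Since $1/m=1/m_0+1/(36r)+1/(6r)$, Hölder's inequality proves (7). ∎

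**Proof of the upper bounds in Theorem 2.2.** Set $P(A)=\mathcal P(S(A))$. We have $S(A)\in\mathcal S_q$ and $S(A)U_k=U_k$, so this selector is exact. Stability follows from Lemma 2.3 and Propositions 2.4 and 2.5. The tail bound is Markov's inequality applied to (4). ∎

## 3 Lower bounds

The next theorem contains the remaining claims of Theorem 2.2.

**Theorem 3.1.** *Let $k<q\le p\le d/20$, and let $P$ be an accurate selector.*

*(a) If $P$ is $\Lambda$-stable, then $\Lambda\gtrsim\sqrt{p/r}$.*

*(b) Let $0<\delta\le1/4$. Suppose that for all $A,B\in\mathcal A$, the inequality $\|P(A)-P(B)\|_2\le\Lambda\|A-B\|_2/\Delta(A)$ holds with probability at least $1-\delta$. Then*
$$\Lambda\gtrsim\min\left\{\sqrt{\frac pr},\ \frac{q-k}{q\delta}\right\}.$$

*(c) If $p=q$ and $P$ is exact, then $P$ is not $\Lambda$-stable for any finite $\Lambda$.*

**Discussion.** Part (b) shows that the cost does not come from our choice of the second moment. Together with Theorem 2.2, it gives the same optimal constant $\Theta(\sqrt{p/(p-q)})$ at every failure probability with $e^{-(p-q)}\le\delta\le\frac14q^{-3/2}$.

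It also covers lower moments. If $q\ge2k$, Markov's inequality with $\delta=\frac14\sqrt{r/p}$ shows that stability in the $m$-th moment requires $\Lambda\gtrsim(p/r)^{(m-1)/(2m)}$. So a rank-independent constant needs constant-factor oversampling for every $m>1$.

### 3.1 Proof of Theorem 3.1

For $\theta\in\mathbb R^q$, let $U(\theta)$ have columns $u_i=\cos\theta_i\,e_{2i-1}+\sin\theta_i\,e_{2i}$. We need two geometric lemmas, proved in Appendix C. The first says that orientation is consistent around a small square. The second records the oriented spare directions of a projector.

**Lemma 3.2.** *Let $P_0,\dots,P_3$ be rank-$p$ projectors with $\|P_i-P_{i+1}\|_2\le1/10$, indices taken modulo $4$. For any orientations $\omega_i$, we have $\prod_i\langle\omega_i,\omega_{i+1}\rangle>0$.*

**Lemma 3.3.** *There is a continuous map $\Phi(\omega,\theta)$ into the unit ball of $\bigwedge^{p-q}\mathbb R^d$, defined for orientations $\omega$ of rank-$p$ projectors $P$, such that:*

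1. *$\Phi(\omega,\theta+\pi e_i)=-\Phi(\omega,\theta)$ for every $i\le q$.*
2. *$|\Phi(\omega,\theta)|=1$ whenever $\|(I-P)U(\theta)\|_2\le1/2$.*
3. *If $\langle\omega,\omega'\rangle>0$, then $|\Phi(\omega,\theta)-\Phi(\omega',\theta')|\le8\sqrt r\,(\|P-P'\|_2+\|\theta-\theta'\|_\infty)$.*

*Step 1: the hard family.* Split $\{1,\dots,q\}$ into $\lceil q/(q-k)\rceil$ groups of size at most $q-k$, numbered from $1$, and let $g(i)$ be the group of $i$. Write $[x]=\min\{1,\max\{0,x\}\}$ and set
$$A(\theta,t)=\sum_{i=1}^q\Big([2g(i)-1-t]\,u_iu_i^\top+[t-2g(i)+1]\,e_{2q+i}e_{2q+i}^\top\Big).$$
As $t$ increases, one group at a time is replaced by fixed coordinate vectors. The rank is at most $q$, and at least $k$ eigenvalues equal $1$, so $\Delta=1$ throughout. Also,
$$\|A(\theta,t)-A(\theta',t')\|_2\le\|\theta-\theta'\|_\infty+|t-t'|.$$
The family is $\pi$-periodic in each $\theta_i$. For $t\le0$ it equals $U(\theta)U(\theta)^\top$, whose target space is the range of $U(\theta)$. For $t\ge t_\star:=2\lceil q/(q-k)\rceil$ it equals a fixed matrix $A_\star$. We write $P(\theta,t)=P(A(\theta,t))$.

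*Step 2: a random grid.* Put $\eta=q^{-1/2}$. Fix an integer $n\ge1$ and a step $h\in(0,1]$. Independently of each other and of the seed, draw $\theta$, $v$ and $z$ uniformly from $[0,2\pi)^q$, $[-1,1]^q$ and $[0,1]$. Consider the grid
$$\big(\theta+a\eta v/n,\ t_b\big),\qquad t_b=(b-z)h,\qquad0\le a\le n,\quad0\le b\le N:=\lceil t_\star/h\rceil+1.$$
The *length* of a grid edge is the spectral distance between the outputs at its endpoints. An edge is *long* if its length exceeds $1/10$. Let $\ell$ be the total length of the bottom row $b=0$. We claim that
$$\Pr\Big[\text{some edge is long, or }\ \ell+\eta>\frac1{40\sqrt r}\Big]\ge\frac1{36}.\tag{8}$$

Fix a measurable default orientation for every projector. For $\vartheta\in\mathbb R^q$, start from the default orientation of $P(\vartheta,t_N)=P(A_\star)$ and descend through $t_{N-1},\dots,t_0$. At each step choose the orientation whose inner product with the previous one is positive. If the inner product is zero, use the default. This defines an orientation $\omega(\vartheta)$ of $P(\vartheta,t_0)$ that is $\pi$-periodic in every coordinate.

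Let $f(\vartheta)=\Phi(\omega(\vartheta),\vartheta)$. By Lemma 3.3, $f$ changes sign whenever one coordinate is shifted by $\pi$. Its Fourier coefficients $\hat f(j)$, $j\in\mathbb Z^q$, therefore vanish unless every $j_i$ is odd. Accuracy gives $\mathbb E|f(\theta)|^2\ge1/2$. For $|x|\ge\eta$ we have $|\sin x/x|\le\sin\eta/\eta\le e^{-\eta^2/6}$. Parseval's identity now gives
$$\mathbb E|f(\theta+\eta v)-f(\theta)|^2=2\,\mathbb E\sum_j\Big(1-\prod_{i=1}^q\frac{\sin j_i\eta}{j_i\eta}\Big)|\hat f(j)|^2\ge1-e^{-1/6}>0.153.$$
Since $|f|\le1$, it follows that
$$\Pr\big[|f(\theta+\eta v)-f(\theta)|>1/5\big]\ge1/36.\tag{9}$$

Suppose no edge is long. The orientations along the top row are equal. Applying Lemma 3.2 row by row shows that adjacent orientations in the bottom row have positive inner product. Lemma 3.3 then gives $|f(\theta+\eta v)-f(\theta)|\le8\sqrt r(\ell+\eta)$. Together with (9), this proves (8).

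*Step 3: fine grids have no long edges.* Assume that $P$ is $\Lambda$-stable, and take $h=1/n$. Let $e$ be either $(\eta v,0)$ or $(0,1)$. Along any line in direction $e$, the selector is a Lipschitz curve in the Hilbert space of square-integrable random matrices. Such a curve is differentiable almost everywhere.

At a point $x$ of differentiability, $n(P(x+e/n)-P(x))$ converges in $L^2$, so its squared norms are uniformly integrable. Consequently
$$\varphi_{n,e}(x):=n^2\Pr_{\rm seed}\big[\|P(x+e/n)-P(x)\|_2>1/10\big]\longrightarrow0.$$
Moreover, $\varphi_{n,e}\le100\Lambda^2$ everywhere.

Each grid vertex has a uniform angle modulo $2\pi$, independent of $v$. The times $t_b$ are uniform on consecutive intervals of length $1/n$. The expected number of long edges is therefore at most
$$2\sum_e\int_{-1}^{t_\star+2}\mathbb E_{\theta,v}\,\varphi_{n,e}(\theta,t)\,dt,$$
which tends to zero by dominated convergence.

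*Step 4: the three bounds.* For (a), Step 3 and (8) show that for large $n$ we have $\ell+\eta>1/(40\sqrt r)$ with probability at least $1/40$. Stability gives $\mathbb E\ell\le\Lambda\eta$. Markov's inequality yields $\Lambda+1\gtrsim\sqrt{q/r}$.

For (c), we have $r=1$, and almost surely $f=\pm1$ along the bottom row. If no edge is long and $n\ge7$, adjacent values differ by at most $8(1/10+1/n)<2$, so they are equal. By Step 3, this contradicts (9) for large $n$.

For (b), put $\Lambda'=\Lambda+1$. If $\Lambda'\eta>1/(40\sqrt r)$, then $\Lambda'\gtrsim\sqrt{q/r}$. Otherwise take $n=1$ and $h=1/(10\Lambda')$. The grid has $3N+1\le34\Lambda't_\star$ edges. If the assumed inequality holds on all of them, the event in (8) does not occur. A union bound gives $34\Lambda't_\star\delta\ge1/36$, so $\Lambda'\gtrsim(q-k)/(q\delta)$.

Since $p/r\le1+q/r$, parts (a) and (b) follow once we know that $\Lambda\gtrsim1$. Let $A_0$ be a rank-$q$ projector. Some coordinate vector $u$ satisfies $\mathbb E|P(A_0)u|^2\le p/d\le1/20$, so $|P(A_0)u|\le1/2$ with probability at least $4/5$. Let $A_1$ be a rank-$q$ projector with $A_1u=u$. By accuracy, $|P(A_1)u|\ge\sqrt3/2$ with probability at least $1/2$. Hence $\|P(A_0)-P(A_1)\|_2>1/3$ with probability at least $3/10$, while $\|A_0-A_1\|_2\le1$. This gives $\Lambda\gtrsim1$ in both cases. ∎

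## 4 Application to a reproducible noisy power method

Algorithm 1 reads the matrix $A$. We now show that the output of the noisy power method is enough.

Suppose we know a number $w$ with $0<w\le\Delta(A)/3$. For symmetric $B$, put $S_w(B)=\psi(I+(B-\sigma_k(B)I)/w)$. Given an orthonormal block $X$, take one more noisy product $Y=AX+E$ and form
$$\hat A=YX^\top+XY^\top-\tfrac12X(X^\top Y+Y^\top X)X^\top,\qquad\hat P=\mathcal P(S_w(\hat A)).$$
Let $P^\star=\mathcal P(S_w(A))$. Its range contains $U_k$, and it depends only on $A$, $w$ and the rounding seed.

**Theorem 4.1.** *Let $q<p\le d/20$, and let $U$ hold the eigenvectors of $A$ with eigenvalue above $\sigma_k-w$. Suppose that*
$$\|(I-XX^\top)U\|_2\le\epsilon\qquad\text{and}\qquad\beta:=2\epsilon(\sigma_k+\epsilon^2\sigma_1)+3\|E\|_2\le w.$$
*Then, in expectation over a rounding seed independent of $(X,Y)$,*
$$\mathbb E_2\|\hat P-P^\star\|_2\lesssim\sqrt{\frac p{p-q}}\cdot\frac\beta w.$$

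**Proof.** Let $N=(I-XX^\top)A(I-XX^\top)\succeq0$. Then $\|\hat A-(A-N)\|_2\le3\|E\|_2$. From $A\preceq\sigma_kI+\sigma_1UU^\top$ we get $\|N\|_2\le\sigma_k+\epsilon^2\sigma_1$. We also have $\|NU\|_2\le\epsilon\|N\|_2$. Hence
$$\tilde A=A-(I-UU^\top)N(I-UU^\top)$$
satisfies $\|\hat A-\tilde A\|_2\le\beta$.

The matrix $\tilde A$ agrees with $A$ on the range of $U$, and $\tilde A\preceq A$. Therefore $\sigma_k(\tilde A)=\sigma_k$, $S_w(\tilde A)=S_w(A)$ and $\sigma_{q+1}(\tilde A)\le\sigma_{q+1}$. Weyl's inequality gives $\sigma_k(\hat A)-\sigma_{q+1}(\hat A)\ge w$, so $S_w(\hat A)\in\mathcal S_q$. Weyl's inequality and Lemma 2.3 give $\|S_w(\hat A)-S_w(A)\|_2\le4\beta/w$. Now apply (4). ∎

The matrix $U$ has $k'\le q$ columns, and $\sigma_{k'}-\sigma_{q+1}\ge\frac23\Delta(A)$. So the hypothesis on $X$ is the conclusion of [4, Theorem 2.2] at target rank $k'$, with a wide gap of the same order. For $p=2q$, any two such runs that share the rounding seed agree up to $O(\beta/w)$ in root mean square. Their starting blocks and noise may be different.

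For $p\ge q+2$, the extra step costs $O(dp^2)$ arithmetic and $O(dp)$ memory, because $\hat A$ has rank at most $2p$. In the distributed private protocol of [4], it needs one more iteration, followed by post-processing of public data. In streaming PCA it needs one more block of samples.

## 5 Conclusions and Future Work

We determined the condition number of wide-gap PCA for every amount of oversampling with $p\le d/20$. The factor $\sqrt{p/(p-q)}$ belongs to the problem, and no algorithm can avoid it.

Two cases remain open. Our lower bounds do not settle stability in the first moment or at a fixed failure probability, where an algorithm can afford occasional jumps. We also have not treated $p$ close to $d$, where the small codimension of the output should help.

## A Proofs of technical lemmas in Sec. 2.1

**The Gaussian estimates.** Inequalities (2) combine the expectation bounds of [13, Proposition 10.1] with Gaussian concentration [13, Proposition 10.3].

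For (3), recall that $|\Gamma^\dagger x|^{-2}\sim\chi_t^2$ for a unit vector $x$. Hence $\Pr[|\Gamma^\dagger x|\ge u\sqrt{e/t}]\le u^{-t}$ for $u\ge1$. Likewise $\Pr[\|\Gamma^\dagger\|_2\ge eu\sqrt b/t]\le u^{-t}$, by [13, Proposition A.3] when $a\ge2$ and by the previous bound when $a=1$. A variable with tail $u^{-t}$ has $m$-th moment at most $10$ for $m\le0.9t$. The Frobenius bound follows by Minkowski's inequality in $L^{m/2}$, applied over the columns of $M$.

**Proof of Lemma 2.3.** The first claim is a standard Fourier argument [2]. The triangle function $\psi'$ can be written as $\psi'(x)=\int e^{iu(x-1/2)}\phi(u)\,du$, with $\phi\ge0$ and $\int\phi=\psi'(1/2)=2$. Therefore
$$\psi(A)-\psi(B)=\int e^{-iu/2}\,\frac{e^{iuA}-e^{iuB}}{iu}\,\phi(u)\,du.$$
Duhamel's formula gives $\|e^{iuA}-e^{iuB}\|_\xi\le|u|\|A-B\|_\xi$, which proves the claim.

For the second claim, put $\varepsilon=\|A-B\|_2$. By Weyl's inequality, replacing $A-\sigma_{q+1}(A)I$ by $B-\sigma_{q+1}(B)I$ in $S(A)$ costs at most $4\varepsilon/\Delta(A)$. Replacing the denominator then costs at most
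$$\sup_x\Big|\psi\Big(\frac x{\Delta(A)}\Big)-\psi\Big(\frac x{\Delta(B)}\Big)\Big|\le\frac{2|\Delta(A)-\Delta(B)|}{\max\{\Delta(A),\Delta(B)\}}\le\frac{4\varepsilon}{\Delta(A)}.\qquad∎$$

**Proof of Lemma 2.6.** We have $L^\top L=(C^2+SGG^\top S/\nu)^{-1}$, so
$$|Lv|=\sup\{v^\top x:\ |Cx|^2+|G^\top Sx|^2/\nu\le1\}.$$
Put $C_1=\operatorname{diag}(1-s_i)_{i\le q}$ and $M_1=C_1^2+G_1G_1^\top/\nu$. Any feasible $x$ equals $Cx+Vy$ with $y=V^\top Sx$. Here $|Cx|\le1$ and $y^\top M_1y\le1$. Hence
$$|Lv|\le|v|+|M_1^{-1/2}V^\top v|.\tag{10}$$

We next replace $C_1^2$ by a coordinate projector. Let $n=\lfloor\operatorname{tr}C_1^2\rfloor$. Every vector in $[0,1]^q$ with sum $n$ is a convex combination of indicators of $n$-element sets. So $C_1^2\succeq\sum_{\mathcal I}c_{\mathcal I}\Pi_{\mathcal I}$ for a deterministic convex combination of coordinate projectors of rank $n$. Inversion reverses order and is operator convex, so
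$$M_1^{-1}\preceq\sum_{\mathcal I}c_{\mathcal I}M_{\mathcal I}^{-1},\qquad M_{\mathcal I}=\Pi_{\mathcal I}+G_1G_1^\top/\nu.\tag{11}$$

Fix $\mathcal I$. Split the rows of $G_1$ into $G_{\mathcal I}$ and $G_{\mathcal I^c}$, and put $H=G_{\mathcal I^c}^\dagger$. If $n=q$, the terms involving $H$ below are absent. Whenever $y^\top M_{\mathcal I}y\le1$, we have
$$|y_{\mathcal I}|\le1,\qquad|G_1^\top y|\le\sqrt\nu,\qquad y_{\mathcal I^c}=H^\top(G_1^\top y-G_{\mathcal I}^\top y_{\mathcal I}).$$
By duality, for all $w\in\mathbb R^q$,
$$|M_{\mathcal I}^{-1/2}w|\le|w|+\sqrt\nu\,|Hw_{\mathcal I^c}|+|G_{\mathcal I}Hw_{\mathcal I^c}|.$$

Estimate (3) applies to $H$ with $t=p-q+n+1\ge\max\{\nu,r,n\}$ and $m=0.9r$. The matrix $G_{\mathcal I}$ has $n$ rows and is independent of $H$. Thus (2) and (3) give
$$\mathbb E_m\|M_{\mathcal I}^{-1/2}\|_2\lesssim1+\sqrt t\,\mathbb E_m\|H\|_2+\mathbb E_m\|H\|_F\lesssim\sqrt{p/\nu},$$
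$$\mathbb E_m|M_{\mathcal I}^{-1/2}w|\lesssim|w|+\sqrt t\,\mathbb E_m|Hw_{\mathcal I^c}|\lesssim|w|.$$
By (10), (11) and Minkowski's inequality in $L^{m/2}$, both bounds hold for $L$. Applying the second to the columns of $M$, with Minkowski's inequality again, gives the Frobenius bound. ∎

**Proof of Lemma 2.7.** Split the rows of $G_1$ into $G_+$, where $s_i>1/2$, and $G_-$, where $s_i\le1/2$. Let $h$ be the number of rows of $G_+$. The definition of $\nu$ gives $p-h\le4\nu$. Put
$$D=\operatorname{diag}\big(\nu(1-s_i)^2/s_i^2\big)_{i\le h},\qquad K_+=D^{-1/2}G_+,\qquad R_+=(I+K_+^\top K_+)^{-1/2}.$$
Then $\|D\|_2\le\nu$ and $\operatorname{tr}D\le4\nu^2$. Since $K_+$ consists of rows of $V^\top K$, we also have $R^2\preceq R_+^2$.

Append $n=\lceil60\nu\rceil\ge40r$ independent Gaussian columns to $G_+$, and call the result $\tilde G$. Using $\tilde G$ in place of $G_+$ lowers $(I_h+K_+K_+^\top)^{-1}$ by a positive semi-definite matrix of rank at most $n$ and norm at most $1$. Therefore
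$$\|R_+\|_F^2=p-h+\operatorname{tr}(I_h+K_+K_+^\top)^{-1}\le4\nu+n+\|\tilde G^\dagger D^{1/2}\|_F^2.$$
By (3), $\mathbb E_{36r}\|R_+\|_F\lesssim\sqrt\nu$, which proves the first bound.

For the second, we have $\|G_+R\|_2=\|D^{1/2}K_+R\|_2\le\sqrt\nu$ and $\|G_-R\|_2\le\|G_-R_+\|_2$. The matrix $G_-$ is independent of $R_+$ and has at most $4\nu$ rows. So (2) gives $\mathbb E_{36r}\|G_-R_+\|_2\lesssim\sqrt\nu$. ∎

## B Proof of Proposition 2.5

We round to rank $q+2$ and delete a random direction. This fails when only a plane of directions is available, because $\mathbb E\chi_2^{-2}=\infty$. In that regime we add a small multiple of an independent copy. The device resembles the "escape into the third dimension" of line defects in liquid crystals [7].

**Construction.** Let $S^+=\psi(2S)$. Let $(P,\omega)$ and $(P',\omega')$ be the oriented rank-$(q+2)$ roundings of $S^+$ given by Proposition 2.4, with independent seeds $G,G'$. Independently, draw standard Gaussian vectors $g,g'\in\mathbb R^d$ and a uniform $\lambda\in[3/4,1]$. Set
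$$T=\psi\big(I+4(S-\lambda I)\big),\qquad\mu=\max\{0,s_q-\lambda\},$$
$$y=(P-T)g,\qquad y'=(P'-T)g',\qquad\zeta=\iota_y\omega+\mu\,\iota_{y'}\omega'.$$
Here $\iota$ is the interior product, which satisfies $|\iota_y\beta|\le|y||\beta|$. We have
$$\ker(I-S)\subseteq\ker(I-T)\subseteq\operatorname{range}T\subseteq\ker(I-S^+),$$
and the last space lies in the ranges of both $P$ and $P'$.

- If $\mu=0$, then $|\zeta|=|y|$, and $\zeta$ represents $\operatorname{range}P\cap y^\perp$. This space contains $\ker(I-T)$.
- If $\mu>0$, then $T=S^+$ is a rank-$q$ projector, with some orientation $\omega_T$. Let $F$ and $F'$ be the ranges of $P-T$ and $P'-T$, which are planes. Then $\zeta=\omega_T\wedge(x+\mu x')$, where $x$ and $x'$ are $y$ and $y'$ turned by a right angle in $F$ and $F'$.

In both cases $\zeta$ is almost surely a nonzero simple $(q+1)$-vector whose subspace contains $\ker(I-S)$. Let $\mathcal P(S)$ be the projector onto that subspace.

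**A lower bound on $|\zeta|$.** If $S^+$ is a rank-$q$ projector, the planes $F=\operatorname{range}(P-S^+)$ and $F'=\operatorname{range}(P'-S^+)$ are independent and uniform in $\ker S^+$, by rotation invariance. Let $\alpha$ be the largest distance from a unit vector of $F'$ to $F$. A uniform unit vector of $\mathbb R^{d-q}$ lies within distance $u\le1$ of a given plane with probability $u^{d-q-2}$. Hence $\mathbb E\alpha^{-3}\le2$. For any other $S^+$, put $\alpha=1$.

Let $a=|s_q-\lambda|$ and $b=a^2\alpha/2$. Condition on $G,G',\lambda$. Then $|\zeta|$ is the norm of a centered Gaussian vector whose covariance has two eigenvalues at least $1$ and a third at least $b^2$. Indeed:

- For $\mu=0$, the covariance is $(P-T)^2$. Its third eigenvalue is $\psi(4a)^2\ge a^4$.
- For $\mu>0$, the covariance is $(P-T)+a^2(P'-T)$. Its third eigenvalue is at least $a^2(1-\sqrt{1-\alpha^2})\ge a^2\alpha^2/2$.

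Thus $|\zeta|\ge\chi_2^{5/6}(b\chi_1)^{1/6}$ for independent chi variables, and conditionally
$$\mathbb E_{11/5}|\zeta|^{-1}\lesssim b^{-1/6}.\tag{12}$$

**Stability.** Mark with tildes the objects built from a second matrix $\tilde S$ with the same randomness. By symmetry assume $s_q\le\tilde s_q$. Put
$$D=|\omega-\tilde\omega|+|\omega'-\tilde\omega'|+\|P-\tilde P\|_F+\|P'-\tilde P'\|_F+\|S-\tilde S\|_F.$$
Both $D$ and $\alpha$ depend only on $G,G'$. By (5) and Lemma 2.3, $\mathbb E_{9/4}D\lesssim\|S-\tilde S\|_F$. Also $\|T-\tilde T\|_F\le8D$ and $0\le\tilde\mu-\mu\le D$. By bilinearity,
$$|\zeta-\tilde\zeta|\le D|y|+|y-\tilde y|+\mu\big(D|y'|+|y'-\tilde y'|\big)+(\tilde\mu-\mu)|\tilde y'|.$$

If $\mu=0$, then $|y|=|\zeta|$. If $\mu>0$, then $|y|$ and $|y'|$ are conditionally $\chi_2$ variables. The same holds for $|\tilde y'|$ if $\tilde\mu>0$. Using (2) for the differences, we get $|\zeta-\tilde\zeta|\le D|\zeta|+N$ for a variable $N$ with conditional moment $\mathbb E_{22}N\lesssim D$.

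The largest principal angle between two subspaces is at most the angle between their simple multivectors. Therefore
$$\|\mathcal P(S)-\mathcal P(\tilde S)\|_2\le|\zeta-\tilde\zeta|/|\zeta|\le D+N/|\zeta|.$$
By (12) and Hölder's inequality, the conditional second moment is $O(D^2a^{-2/3}\alpha^{-1/3})$. The average of $a^{-2/3}$ over $\lambda$ is bounded by an absolute constant. Finally,
$$\mathbb E\big[D^2\alpha^{-1/3}\big]\le(\mathbb ED^{9/4})^{8/9}(\mathbb E\alpha^{-3})^{1/9}\lesssim\|S-\tilde S\|_F^2\le2q\|S-\tilde S\|_2^2.\qquad∎$$

## C Proofs of technical lemmas in Sec. 3.1

**Proof of Lemma 3.2.** Each orientation appears twice in the product, so the product does not depend on the choices. Let $X$ be an orthonormal basis for the range of $P_0$, and put $X_i=P_iX$. Then $\|X_i-X\|_2\le1/5$, so $X_i$ is a basis for the range of $P_i$. Moreover $\|X_i^\top X_{i+1}-I\|_2\le2/5$, so $\det(X_i^\top X_{i+1})>0$. Orienting each $P_i$ by $X_i$ makes all four factors positive. ∎

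**Proof of Lemma 3.3.** Let $\gamma$ be the smallest singular value of $PU(\theta)$. If $\gamma>0$, let $Q$ project onto the range of $PU(\theta)$. Then $P-Q$ is a projector of rank $p-q$. Let $\rho$ be its orientation for which
$$Pu_1\wedge\dots\wedge Pu_q\wedge\rho$$
is a positive multiple of $\omega$. When $p=q$, $\rho$ is a sign. Define $\Phi=[4\gamma-2]\,\rho$, which is zero for $\gamma\le1/2$.

Shifting $\theta_i$ by $\pi$ changes the sign of $u_i$, and hence of $\rho$. This proves property 1. The hypothesis of property 2 gives $\gamma\ge\sqrt3/2>3/4$, so $|\Phi|=1$.

For property 3, move $P$ to $P'$ in unit time by rotating each pair of principal vectors at constant speed. Move $\theta$ linearly to $\theta'$. The rotation carries $\omega$ to $\omega'$, because $\langle\omega,\omega'\rangle>0$. Along this path,
$$\|\dot P\|_2+\|\dot U\|_2\le c:=\tfrac\pi2\|P-P'\|_2+\|\theta-\theta'\|_\infty.$$
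Thus $\gamma$ is $c$-Lipschitz. Where $\gamma\ge1/2$, equation (1) gives $\|\dot Q\|_2\le4c$ and
$$|\dot\rho|\le\sqrt{p-q}\,\|\dot P-\dot Q\|_2\le5c\sqrt{p-q}.$$
Since $\dot\rho\perp\rho$, we obtain $|\dot\Phi|^2\le16c^2+25(p-q)c^2\le25rc^2$ almost everywhere. Integrating and using $5\pi/2<8$ completes the proof. ∎
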